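# A Sharp 5/3 Law for the Choice of ε–Loss under Stationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under white Gaussian noise of level σ, tuning Vapnik's ε–insensitive loss lowers the asymptotic variance by a factor of only 1.272 relative to ε = 0. We determine how large the gain can be in linear Support Vector regression when the Gaussian noise is merely stationary. The normalized sandwich variance $V(\tau)$ at $\varepsilon=\tau\sigma$ satisfies $V(\tau)\ge cV(0)^{5/3}$ with an absolute constant, for every τ, sample size, correlation function and deterministic design of full rank. The exponent is sharp. For regular designs of fixed dimension, and noise with polynomially decaying correlations and a white component, we also treat the actual risk. A fixed τ can improve its order only if τ is a zero of a Hermite polynomial of even degree, and each positive zero does so for some noise.

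## 1 Introduction

Smola, Murata, Schölkopf and Müller [13] chose the tube width of Support Vector (SV) regression by maximizing the asymptotic efficiency of a location estimate. For Gaussian noise this criterion gives $\varepsilon\approx0.612\sigma$. Later studies cover the regression setting [7] and high dimensions [4, 12], still with independent noise. In a time series the noise is usually correlated, and one may ask how much more the choice of ε can then achieve.

The purpose of this paper is to answer that question for stationary Gaussian noise. In the location model with nonnegative correlations, the case treated in [13] is extremal: the ratio ε/σ minimizing the sandwich variance lies between 0.612 and 1, and the gain is largest for white noise (Theorem 2). Correlations of both signs change the picture. There is a noise for which ε = σ is the only fixed width giving the parametric rate (Theorem 3), and a finite moving average can put the best ratio into any prescribed interval (Theorem 4).

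The main result is a lower bound that limits all such examples. Tuning can at best raise the sandwich variance to the power 5/3 (Theorem 7). Under the regularity condition (A) below, we also find the best possible exponent for the actual risk at each fixed ratio ε/σ (Theorem 8).

Hermite expansions are a standard tool for robust estimators on Gaussian data. Gastwirth and Rubin [6] showed that nonnegative correlations raise their efficiency relative to the mean, and Beran [2] showed that under ordinary long memory M–estimators become equivalent to the mean. Seasonal long memory can make a higher Hermite term dominate the empirical process [8], and rates are known to be sensitive to the vanishing of a Hermite coefficient [1]. Theorem 3 combines these two mechanisms.

Those works analyze given classes of processes. To our knowledge, no sharp comparison of tube widths valid for all correlation functions was known. Ours rests on a matrix inequality of Sağlam [10], which settled conjectures of Blakley and Dixon [3] and of Erdős and Simonovits [5].

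## 2 Support Vector Regression

We observe
$$y_t=(w^*\cdot x_t)+\sigma\xi_t,\qquad t=1,\dots,\ell .$$
The inputs $x_t\in\mathbb R^d$ are deterministic, and $M=\ell^{-1}\sum_t x_tx_t^\top$ is invertible. The sequence $(\xi_t)$ is centered, stationary and Gaussian, with unit variance and correlation function $\rho(t)=\mathbb E\xi_0\xi_t$.

With $|x|_\varepsilon=\max(0,|x|-\varepsilon)$, the SV estimate $\hat w$ is any measurable minimizer of
$$\tfrac12|Pw|^2+C\sum_{t=1}^\ell|y_t-(w\cdot x_t)|_\varepsilon .\tag{1}$$
Here $C>0$, and $P$ is an orthogonal projection, which allows for an unpenalized offset. The *location model* is the case $d=1$, $x_t=1$, $P=0$. For a deterministic width $\varepsilon=\tau\sigma$, the normalized prediction risk is
$$R_\ell(\tau)=\frac1{d\sigma^2}\,\mathbb E\,(\hat w-w^*)^\top M(\hat w-w^*).$$

Let φ and $\bar\Phi$ be the standard normal density and tail function. Put $\psi(x)=\operatorname{sgn}(x)\mathbf 1\{|x|>\tau\}$ and $q=2\phi(\tau)$, and define
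$$L=\frac1{q\ell}M^{-1}\sum_t x_t\psi(\xi_t),\qquad V_\ell(\tau)=\frac1d\,\mathbb E\,L^\top ML .\tag{2}$$
The covariance of $L$ is the sandwich matrix $Q^{-1}GQ^{-1}$ used in [13], in units of $\sigma^2$. We call $V_\ell$ the *sandwich variance*. Our results on $V_\ell$ need no regularity assumption. To pass to $R_\ell$ we use the following one.

**Condition (A).** The quantities $d,w^*,\sigma,C,\rho$ are fixed as $\ell\to\infty$. The inputs are bounded, and the smallest eigenvalue of $M$ stays bounded away from zero. For some $\alpha\in(0,1)$ we have $\rho(t)=O(|t|^{-\alpha})$. Finally $\xi_t=\zeta_t+\eta_t$, where ζ is stationary Gaussian and the $\eta_t$ are i.i.d. $N(0,\omega^2)$, independent of ζ, with $\omega>0$.

Throughout, $c$ denotes a positive constant that may change from line to line, and $\asymp$ denotes equality up to constant factors.

## 3 Asymptotic Efficiency

Let $H_m$ be the monic Hermite polynomials for the weight φ, so that $H_2(x)=x^2-1$. Besides their standard identities we use two classical facts.

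- As $m\to\infty$ through even values, $H_m(x)/H_m(0)=e^{x^2/4}\cos(x\sqrt m)+o(1)$ locally uniformly [14, §8.22].
- For even $m\ge4$, $H_m$ is irreducible over $\mathbb Q$ (Schur [11]). In particular, no two Hermite polynomials of even degree share a zero.

The expectation $\mathbb E\psi(\xi_0)H_k(\xi_0)$ equals $qH_{k-1}(\tau)$ for odd $k$ and vanishes for even $k$. From now on $k$ and $j$ are odd positive integers. We obtain $\mathbb E\psi(\xi_s)\psi(\xi_t)=q^2\Gamma_\tau(\rho(s-t))$, where
$$\Gamma_\tau(r)=\sum_k c_k(\tau)r^k,\qquad c_k(\tau)=\frac{H_{k-1}(\tau)^2}{k!}.$$
Note that $c_1=1$, $c_k(0)\asymp k^{-3/2}$ and $\sum_kc_k(\tau)=\Gamma_\tau(1)=\pi e^{\tau^2}\bar\Phi(\tau)$.

Set $a_t=M^{-1/2}x_t/(\ell\sqrt d)$, so that $\sum_t|a_t|^2=1/\ell$. Then
$$V_\ell(\tau)=\sum_k c_k(\tau)S_k,\qquad S_k=\sum_{s,t}(a_s\cdot a_t)\rho(s-t)^k=\int|A|^2\,d\mu^{*k}.\tag{3}$$
Here $A(\lambda)=\sum_ta_te^{it\lambda}$, and μ is the spectral measure of ξ, a symmetric probability measure on $\mathbb R/2\pi\mathbb Z$. Cauchy–Schwarz gives
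$$0\le S_k\le1,\qquad S_k\le\ell^{-1}\sum_{|t|<\ell}|\rho(t)|^k.\tag{4}$$
Under (A), the white component gives in addition
$$V_\ell(\tau)\ge S_1\ge\omega^2/\ell.\tag{5}$$

Since the loss is not smooth and the noise may have long memory, the link between $V_\ell$ and the risk needs a proof. Its last step is the usual convexity argument (cf. [9]).

**Lemma 1.** *Under (A), $R_\ell(\tau)/V_\ell(\tau)\to1$ uniformly for τ in bounded sets.*

*Proof.* All estimates are uniform in bounded τ. Call an event *likely* if its complement has probability $O(\ell^{-p})$ for every $p$. Write $\theta=(w-w^*)/\sigma$, $B=\{|\theta|\le\ell^{-\alpha/4}\}$, $\delta=\ell^{-\alpha/16}$, and
$$\Psi(\theta)=\ell^{-1}\sum_tx_t\psi(\xi_t-\theta\cdot x_t).$$

Given ζ, the mean of Ψ is $\bar\Psi(\theta)=\ell^{-1}\sum_tx_t\bar\psi(\zeta_t-\theta\cdot x_t)$, where $\bar\psi(x)=\mathbb E\psi(x+\eta_0)$. The function $\bar\psi$ is odd, has two bounded derivatives, and satisfies $\mathbb E\bar\psi'(\zeta_t)=q$.

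The covariance matrix of $(\zeta_1,\dots,\zeta_\ell)$ has norm $O(\ell^{1-\alpha})$. By Gaussian concentration, an average of uniformly Lipschitz functions of the $\zeta_t$ is therefore likely to be within $\ell^{-\alpha/3}$ of its mean. Apply this to $\bar\Psi$ and its derivative at 0. By Taylor's formula it is likely that
$$\bar\Psi(0)=O(\ell^{-\alpha/3}),\qquad\bar\Psi(\theta)=\bar\Psi(0)-qM\theta+O(\ell^{-\alpha/4}|\theta|)\quad\text{on }B.$$

Given ζ, the difference $D=\Psi-\bar\Psi$ is an average of bounded, independent, centered terms. Hence $|D(0)|\le\ell^{-1/3}$ is likely. The terms of $D(\theta)-D(0)$ have variance $O(|\theta|)$, because $\eta_t$ has a bounded density. By Bernstein's inequality and a union bound, it is likely that $|D(\theta)-D(0)|\le\delta\ell^{-1/2}$ on a $1/\ell$–net of $B$ of polynomial size.

For a net point θ, count the $t$ for which $\xi_t-\theta\cdot x_t$ lies within $\max_s|x_s|/\ell$ of $\pm\tau$. This count has conditional mean $O(1)$, so it is likely to be at most $\ell^{1/4}$ for all net points. Then $D$ changes by $O(\ell^{-3/4})$ within distance $1/\ell$ of each net point.

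After division by $C\ell\sigma$, the objective (1) has a subgradient $-\Psi(\theta)+O(1/\ell)$ on $B$. Also $\Psi(0)=qML$. So it is likely that $|L|=O(\ell^{-\alpha/3})$ and that this subgradient equals
$$qM(\theta-L)+O\big(\delta(|\theta|+\ell^{-1/2})\big)\quad\text{on }B.$$
Take a large constant κ. For large ℓ the sphere $|\theta-L|=\kappa\delta(|L|+\ell^{-1/2})$ lies in $B$, and on it the subgradient has positive inner product with $\theta-L$. By convexity the sphere encloses every minimizer $\hat\theta$.

On the remaining event we compare the objective at $\hat\theta$ and at 0, which gives
$$c|\hat\theta|\le\ell^{-1}\sum_t|\hat\theta\cdot x_t|\le2\ell^{-1}\sum_t|\xi_t|+O(1).$$
Thus $\hat\theta$ and $L$ have bounded fourth moments, and this event is negligible. With (5) we get $\mathbb E|\hat\theta-L|^2=O(\delta^2V_\ell(\tau))$, which proves the lemma. ∎

We now consider several classes of noise, ending with the general one. The first four are treated in the location model.

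### White Noise

Here $\ell V_\ell(\tau)=\Gamma_\tau(1)$. The minimizer $\tau_0$ solves $\phi(\tau)=2\tau\bar\Phi(\tau)$, so $\tau_0\approx0.6120$ (the value printed in [13] is 0.6166). The gain over $\tau=0$ is $\kappa_0=\Gamma_0(1)/\Gamma_{\tau_0}(1)\approx1.272$.

### Positively Correlated Noise

**Theorem 2.** *In the location model, suppose $\rho(t)\ge0$ for all $t$. For every ℓ, the function $V_\ell$ has a unique minimizer $\tau^*$, and*
$$\tau_0\le\tau^*<1,\qquad V_\ell(0)\le\kappa_0V_\ell(\tau^*).$$
*None of the constants $\tau_0$, $1$, $\kappa_0$ can be improved uniformly in ρ and ℓ.*

*Proof.* We have $V_\ell(\tau)=\ell^{-2}\sum_{s,t}\Gamma_\tau(\rho(s-t))$. With $u=\tau^2$, the even part of Mehler's formula gives
$$\Gamma_\tau(r)=\int_0^r\frac{g(u,x)}{\sqrt{1-x^2}}\,dx,\qquad g(u,x)=\tfrac12\big(e^{ux/(1+x)}+e^{-ux/(1-x)}\big).$$
Hence $V_\ell$ is strictly convex in $u$. The function
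$$u_*(x)=\frac{1-x^2}{x}\operatorname{artanh}x=1-2\sum_{i\ge1}\frac{x^{2i}}{4i^2-1}$$
decreases from 1 to 0 on $(0,1)$. For $u>0$, direct differentiation shows that $\partial_ug$ has the sign of $u-u_*(x)$ and that $\partial_xg$ has the sign of $u-2u_*(x)$.

At $u=1$ this gives $\partial_u\Gamma_\tau(r)>0$ for all $r\in(0,1]$. At $u=\tau_0^2$, the integrand of $\partial_u\Gamma_\tau$ changes sign once, from negative to positive, and has integral zero over $(0,1)$. So there $\partial_u\Gamma_\tau(r)\le0$ on $[0,1]$. Hence $\tau_0\le\tau^*<1$.

Now let $0<u\le1$. The mean of $g(u,\cdot)$ for the weight $(1-x^2)^{-1/2}$ is
$$\bar g=\Gamma_\tau(1)/\Gamma_0(1)=2e^u\bar\Phi(\tau)\ge1/\kappa_0.$$
The function $g(u,\cdot)$ first decreases and then increases to the limit $e^{u/2}/2$. This limit is below $\bar g$, because $4e^{\tau^2/2}\bar\Phi(\tau)$ is decreasing and exceeds $1.04$ at $\tau=1$. So $g-\bar g$ changes sign once, from positive to negative. It follows that $\Gamma_\tau(r)\ge\bar g\,\Gamma_0(r)$ on $[0,1]$, which bounds the gain.

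White noise attains $\tau_0$ and $\kappa_0$. For the remaining constant take $\rho(t)=\delta$ for $t\ne0$ and $\ell=\lceil\delta^{-5}\rceil$. Then $V_\ell(\tau)=\delta+\delta^3(\tau^2-1)^2/6+O(\delta^5)$ on $[0,1]$, so $\tau^*\to1$ as $\delta\to0$. ∎

### Cyclical Noise

Fix an odd $K\ge3$, and let $b_k$ be the mean of $\cos^k(2\pi t/K)$ over a period. This is the probability that a sum of $k$ random signs is divisible by $K$. For odd $k$ we thus have $b_k=0$ if $k<K$ and $b_k>0$ if $k\ge K$. If $f$ is nonincreasing with values in $[0,1]$, summation by parts gives
$$\Big|\sum_{t=1}^Nf(t)\big(\cos^k(2\pi t/K)-b_k\big)\Big|\le2K.\tag{6}$$

**Theorem 3.** *Let $0<\alpha<1/K$ with $\alpha\ne1/(K+2)$, and put $\beta=\min\{(K+2)\alpha,1\}$. The location model with*
$$\rho(t)=\tfrac12(1+|t|)^{-\alpha}\cos(2\pi t/K),\qquad t\ne0,$$
*satisfies (A). As $\ell\to\infty$, uniformly for τ in bounded sets,*
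$$R_\ell(\tau)\asymp H_{K-1}(\tau)^2\,\ell^{-K\alpha}+\ell^{-\beta}.$$

*Proof.* The function $(1+|t|)^{-\alpha}$ is positive definite by Pólya's criterion, and so is its product with the cosine. Hence (A) holds with $\omega^2=1/2$. By (6), uniformly in $k$,
$$S_k=\frac{2^{1-k}b_k}{\ell}\sum_{t=1}^\ell\Big(1-\frac t\ell\Big)(1+t)^{-k\alpha}+O(1/\ell).$$
Thus $S_K\asymp\ell^{-K\alpha}$, and $S_k=O(\ell^{-\beta})$ uniformly in $k\ne K$. By (3) and Lemma 1, it remains to show that $V_\ell(\tau)\ge c\ell^{-\beta}$. For $\beta=1$ this is (5). For $\beta<1$, both $S_K$ and $S_{K+2}$ are at least $c\ell^{-\beta}$, and $c_K+c_{K+2}$ has no zero. ∎

For example, take $K=3$ and $\alpha=1/4$. The width ε = σ has risk of order $1/\ell$. Every other fixed width, including $0.612\sigma$, has risk of order $\ell^{-3/4}$.

### Moving Average Noise

Long memory is not needed to move the optimum. A Gaussian sequence with finitely supported ρ is a finite moving average. Under (A), its risk satisfies
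$$v(\tau):=\lim_{\ell\to\infty}\ell R_\ell(\tau)=\sum_kc_k(\tau)s_k,\qquad s_k=\sum_{t\in\mathbb Z}\rho(t)^k\ge0.$$

**Theorem 4.** *Let $I\subset(0,\infty)$ be a nonempty open interval and let $\Lambda>1$. In the location model there are a finitely supported ρ satisfying (A) and a point $z\in I$ such that $v(\tau)\ge\Lambda v(z)$ for every $\tau\in[0,\infty)\setminus I$.*

*Proof.* We first construct a polynomial with the required shape. By the asymptotic formula, some $H_m$ with even $m\ge4$ has a zero $z\in I$. Let $z_1,\dots,z_r$ be its other positive zeros.

No $z_i$ is an integer multiple $nz$ of $z$. Otherwise irreducibility would give $H_m(nx)=n^mH_m(x)$ with $n\ge2$, which fails at $x=0$. Hence $\cos(\pi x/2z)$ vanishes at $z$ but at no $z_i$.

By Dirichlet's approximation theorem there are arbitrarily large $T$ for which $Tz,Tz_1,\dots,Tz_r$ are all arbitrarily close to $2\pi\mathbb Z$. The gaps between square roots of even integers tend to zero, so we can take an even $m'>m$ with $\sqrt{m'}$ close to $T+\pi/2z$. The asymptotic formula then lets us arrange that
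$$H_{m'}(z_i)^2>4\Lambda H_{m'}(z)^2>0\qquad(i=1,\dots,r).$$
For a sufficiently large $b>0$, the polynomial $p=bH_m^2+H_{m'}^2$ therefore satisfies $p\ge4\Lambda p(z)>0$ on $[0,\infty)\setminus I$.

Next we realize $p$ as a limit of risk curves. Put $K_1=m+1$ and $K_2=m'+1$. For $\gamma_1,\gamma_2>0$ and small $\delta>0$, let
$$N_i=\lceil\gamma_i\delta^{-K_i-1}\rceil,\qquad r_i(t)=\delta\,(1-|t|/N_i)_+\cos(2\pi t/K_i).$$
For $t\ne0$ define $\rho(t)=r_1(t)+r_2(t/N_1)$, where the second term is present only if $N_1$ divides $t$. Both terms are positive definite, so (A) holds with $\omega^2=1-2\delta$. Their supports meet only at 0. By (6), uniformly in $k$,
$$s_k=1+\sum_{i=1}^2\delta^k\Big(\frac{2b_k^{(i)}N_i}{k+1}+O(K_i)\Big),$$
where $b_k^{(i)}$ refers to the period $K_i$.

As $\delta\to0$, the numbers $\delta s_k$ stay uniformly bounded. They tend to a positive multiple of $\gamma_i$ if $k=K_i$, and to zero otherwise. For suitable $\gamma_1,\gamma_2$, dominated convergence gives $\delta v(z)\to p(z)$. Keeping only the terms $k=K_1,K_2$ shows that $\delta v\ge p/2$ on all of $[0,\infty)$ once δ is small. Choose δ so that also $\delta v(z)\le2p(z)$. ∎

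### Arbitrary Stationary Noise

In Theorem 3 a well chosen width removes the largest term of (3). To limit this effect we must show that the later terms cannot be too small. For moments of a nonnegative function this would be Lyapunov's inequality. The $S_k$, however, are sums of odd powers with signed weights, and the examples above depend on cancellation in these sums. Stationarity nevertheless restores the inequality.

**Lemma 5.** *There is an absolute constant $C_0$ such that $S_k\le C_0S_j^{k/j}$ for all odd $k\le j$.*

*Proof.* Sağlam's theorem [10, Theorem 1.3] states the following. If $T$ is a symmetric matrix with nonnegative entries, $f$ and $g$ are nonnegative unit vectors, and $k\le j$ are positive integers of equal parity, then
$$\langle g,T^kf\rangle\le\langle g,T^jf\rangle^{k/j}.$$
The inequality extends to the operator $Tf=\mu*f$ on $L^2$ of the circle. Indeed, let $\Pi_N$ project onto step functions on $N$ equal arcs. In the basis of normalized indicators, $\Pi_NT\Pi_N$ is a symmetric nonnegative matrix. These contractions converge strongly to $T$, and $\|\Pi_Nf\|,\|\Pi_Ng\|\to1$.

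For an arc $J$ with $|J|\le2\pi/5$, let $rJ$ be the concentric arc that is $r$ times as long. Let $f$ be the normalized indicator of the arc of length $|J|$ centered at 0, and let $g$ be that of $2J$. The function $\lambda\mapsto\langle g,f(\cdot-\lambda)\rangle$ lies between $2^{-1/2}\mathbf 1_J$ and $2^{-1/2}\mathbf 1_{3J}$. Therefore
$$\mu^{*k}(J)\le\sqrt2\,\mu^{*j}(3J)^{k/j}.\tag{7}$$

To pass from arcs to the weight $|A|^2$, which may have zeros, we use a Whitney decomposition. At level $i\ge0$, divide the circle dyadically into half–open arcs of length $\Delta_i=2\pi/(5\ell2^i)$. Call such an arc *good* if $\sup_{5J}|A|\le2\inf_{5J}|A|$. By continuity, the family $\mathcal J$ of maximal good arcs covers $\{A\ne0\}$. With $F_J=\sup_J|A|^2$, we claim that
$$\sum_{J\in\mathcal J}F_J\le3200,\qquad\sum_{J\in\mathcal J}F_J\mathbf 1_{3J}\le36|A|^2.\tag{8}$$

Parseval's identity gives $\int|A|^2d\lambda=2\pi/\ell$ and $\int|A'|^2d\lambda\le2\pi\ell$. Level 0 therefore contributes at most $4\Delta_0^{-1}\int|A|^2d\lambda=20$ to the first sum. If $J\in\mathcal J$ has level $i+1$, its parent $J^+$ is not good. Then $\sup_{5J^+}|A|$ is at most twice the oscillation of $|A|$ on $5J^+$, so
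$$F_J\le4\Big(\int_{5J^+}|A'|\,d\lambda\Big)^2\le20\Delta_i\int_{5J^+}|A'|^2d\lambda.$$
Each parent has two children, and the arcs $5J^+$ of one level overlap at most five times. Level $i+1$ thus contributes at most $200\Delta_i\cdot2\pi\ell=160\pi^22^{-i}$. The total is at most $20+320\pi^2<3200$.

For the second claim, suppose that $J_1,J_2\in\mathcal J$, that $\lambda\in3J_1\cap3J_2$, and that $|J_2|\le|J_1|/8$. Every point of $5J_2^+$ is within $7|J_2|<|J_1|$ of λ, so $5J_2^+\subset5J_1$. Then $J_2^+$ is good, contrary to the maximality of $J_2$. Hence the arcs with $\lambda\in3J$ occupy at most three levels, with at most three arcs on each. Each of them has $F_J\le4|A(\lambda)|^2$. This proves (8).

Finally, (7), Hölder's inequality and (8) give
$$S_k\le\sum_{J\in\mathcal J}F_J\,\mu^{*k}(J)\le\sqrt2\sum_{J\in\mathcal J}F_J\,\mu^{*j}(3J)^{k/j}\le\sqrt2\cdot3200^{1-k/j}(36S_j)^{k/j}.\qquad∎$$

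Next we show that no width can suppress a whole block of coefficients in (3).

**Lemma 6.** *There is an absolute constant $c>0$ such that for all $\tau\ge0$ and all odd $k$,*
$$c_k(\tau)\le e^{\tau^2}c_k(0),\qquad\sum_{k\le j\le5k/3,\ j\text{ odd}}c_j(\tau)\ge c\,k^{-1/2}.$$

*Proof.* The case $k=1$ is trivial, so let $k\ge3$. Put $h_m=H_m/\sqrt{m!}$, so that $c_j=h_{j-1}^2/j$. We have
$$h_m'=\sqrt m\,h_{m-1},\qquad\tau h_m=\sqrt{m+1}\,h_{m+1}+\sqrt m\,h_{m-1}.$$
Sonin's function $E_m=h_m^2+h_{m-1}^2$ therefore satisfies $E_m'=2\tau h_{m-1}^2\in[0,2\tau E_m]$. It follows that
$$c\,m^{-1/2}\le E_m(0)\le E_m(\tau)\le e^{\tau^2}E_m(0).\tag{9}$$
For even $m$ we have $E_m(0)=h_m(0)^2$, and the first assertion follows.

Let $N=\lfloor k/3\rfloor\ge k/5$, and consider the window $k-1\le m\le k-1+2N$. Let $W$ be the sum of $h_m(\tau)^2$ over the even $m$ in it. It suffices to prove that $W\ge c\sqrt k$.

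Suppose first that $\tau\sqrt k\le1/2$. For even $m\le2k$, the power series of $H_m$ gives
$$|H_m(\tau)/H_m(0)-1|\le\cosh(\tau\sqrt m)-1<1/2.$$
Each of the $N+1$ terms of $W$ is then at least $ck^{-1/2}$, as required.

Now suppose that $\tau\sqrt k>1/2$. Let $\chi_m$ be the tent function that equals 1 at the center of the window and vanishes at its ends and outside it. Put
$$U=\sum_{m\text{ odd}}\chi_m^2h_m^2,\qquad p_m=\sqrt{m+1}\,h_mh_{m+1}.$$
Since $\tau h_m^2=p_m+p_{m-1}$, summation by parts yields
$$\tau\sum_m(-1)^m\chi_m^2h_m^2=\sum_m(-1)^m(\chi_m^2-\chi_{m+1}^2)\,p_m .$$
For odd $m$ in the window, $\chi_m\ge1/N$, and hence $|\chi_m^2-\chi_{m\pm1}^2|\le3\chi_m/N$. Each $p_m$ has one factor of odd index and one of even index. By Cauchy–Schwarz, the right side is at most $(6\sqrt{2k}/N)\sqrt{UW}$ in absolute value. Thus $U\le W+85\sqrt{UW}$, which gives $U\le86^2W$.

On the other hand $\sum_{m\text{ odd}}\chi_m^2\ge N/4$, so (9) gives
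$$U+W\ge\sum_{m\text{ odd}}\chi_m^2E_m(\tau)\ge c\sqrt k.\qquad∎$$

**Theorem 7.** *There is an absolute constant $c>0$ such that, for every stationary Gaussian noise, all ℓ and $d$, every deterministic design with $M$ invertible, and all $\tau\ge0$,*
$$c\,V_\ell(0)^{5/3}\le V_\ell(\tau)\le e^{\tau^2}V_\ell(0).$$
*The exponent 5/3 cannot be lowered, even in the location model under (A).*

*Proof.* The upper bound follows from (3) and Lemma 6. By the same lemma, for each odd $k$ there is an odd $j\in[k,5k/3]$ with $S_j=O(k^{1/2}V_\ell(\tau))$. As $S_j\le1$ and $k/j\ge3/5$, Lemma 5 gives
$$S_k\le C_0S_j^{3/5}=O\big(k^{3/10}V_\ell(\tau)^{3/5}\big).$$
Therefore
$$V_\ell(0)=\sum_kc_k(0)S_k=O\Big(V_\ell(\tau)^{3/5}\sum_kk^{-6/5}\Big),$$
and all implied constants are absolute. For sharpness, Theorem 3 with $K=3$ and $\alpha<1/5$, together with Lemma 1, gives $V_\ell(0)\asymp\ell^{-3\alpha}$ and $V_\ell(1)\asymp\ell^{-5\alpha}$. ∎

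Under (A) we can find the best exponent for each ratio separately. Define
$$\gamma(\tau)=\begin{cases}1+2/K&\text{if }H_{K-1}(\tau)=0\text{ for an odd }K\ge3,\\1&\text{otherwise.}\end{cases}$$
There is at most one such $K$, by Schur's theorem. For instance, $\gamma(1)=5/3$ and $\gamma\big((3\pm\sqrt6)^{1/2}\big)=7/5$. The set on which $\gamma>1$ is countable and dense.

**Theorem 8.** *Assume (A) and fix $\tau\ge0$. There are constants $c,c'>0$, depending on τ and the model, such that for all large ℓ,*
$$c\,R_\ell(0)^{\gamma(\tau)}\le R_\ell(\tau)\le c'R_\ell(0).$$
*For every τ, some location model satisfying (A) has $R_\ell(\tau)\asymp R_\ell(0)^{\gamma(\tau)}$. Moreover $R_\ell(0)/R_\ell(\tau)=O(\ell^{2/5})$ uniformly for τ in bounded sets, and no smaller exponent than 2/5 is valid for all models satisfying (A).*

*Proof.* By Lemma 1 we may work with $V_\ell$. The upper bound is contained in Theorem 7.

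Choose $k_0$ with $k_0\alpha>1$. By (4) and (5), $S_k=O(1/\ell)=O(V_\ell(\tau))$ uniformly in $k\ge k_0$. For each of the finitely many $k<k_0$ we have $S_k\le V_\ell(\tau)/c_k(\tau)$, unless $c_k(\tau)=0$. In that case $k=K$ and $c_{K+2}(\tau)>0$, so Lemma 5 gives
$$S_K\le C_0\big(V_\ell(\tau)/c_{K+2}(\tau)\big)^{K/(K+2)}.$$
Since $V_\ell(\tau)\le\Gamma_\tau(1)$, summing against $c_k(0)$ yields $V_\ell(0)=O(V_\ell(\tau)^{1/\gamma(\tau)})$.

White noise attains this bound when $\gamma(\tau)=1$. Otherwise Theorem 3 with $\alpha<1/(K+2)$ attains it.

Finally, Theorem 7 and (5) give $V_\ell(0)/V_\ell(\tau)=O(V_\ell(\tau)^{-2/5})=O(\ell^{2/5})$. In Theorem 3 with $K=3$ and $\alpha<1/5$, the ratio at $\tau=1$ has order $\ell^{2\alpha}$, and α may be arbitrarily close to $1/5$. ∎

## 4 A Counterexample and Conclusions

Stationarity cannot be dropped from Theorem 7. Fix an odd $N\ge3$. Solving a Vandermonde system gives integers $m_1,\dots,m_{(N+1)/2}$ such that $\sum_im_i\,i^k$ is nonzero for $k=3$ and zero for every other odd $k\le N$. Let $(e_t)$ be a periodic sequence whose period consists of $|m_i|$ copies of $\operatorname{sgn}(m_i)\,i$ for each $i$. For ℓ a large multiple of the period, put $\delta=\ell^{-1/(2N+4)}$ and
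$$\xi_t=\delta e_tZ_0+(1-\delta^2e_t^2)^{1/2}Z_t,$$
where $Z_0,Z_1,\dots$ are independent standard normal variables.

Each $\xi_t$ is standard normal. In the location model the variance (2) is still $\sum_kc_k(\tau)S_k$, now with
$$S_k=\Big(\ell^{-1}\sum_t(\delta e_t)^k\Big)^2+O(1/\ell)$$
uniformly in $k$. Hence $V_\ell(1)=O(1/\ell)$, whereas $V_\ell(0)\ge c\,\ell^{-3/(N+2)}$. Since $N$ is arbitrary, no finite exponent works for all Gaussian noise of constant variance.

The best ratio ε/σ is thus not determined by the marginal distribution of the noise. For Gaussian location data with nonnegative correlations, the analysis of [13] gives the smallest optimal ratio and the largest possible gain. For general stationary Gaussian noise the gain can be a power of the sample size, and the exponent 5/3 is its exact limit.

These results compare deterministic tube widths with one another. They claim no advantage over least squares, whose normalized risk is $S_1\le V_\ell(\tau)$, and they do not cover widths chosen from the data. Theorem 7 holds in every dimension and for every τ, but we have identified the sandwich variance with the risk only under (A) and for bounded τ.

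## References

[1] S. Bai and M. S. Taqqu. How the instability of ranks under long memory affects large-sample inference. *Statistical Science*, 33:96–116, 2018.

[2] J. Beran. M estimators of location for Gaussian and related processes with slowly decaying serial correlations. *Journal of the American Statistical Association*, 86:704–708, 1991.

[3] G. R. Blakley and R. D. Dixon. Hölder type inequalities in cones. *Journal of Mathematical Analysis and Applications*, 14:1–4, 1966.

[4] A. Canatar and S. Chung. Statistical mechanics of support vector regression. arXiv:2412.05439, 2024.

[5] P. Erdős and M. Simonovits. Compactness results in extremal graph theory. *Combinatorica*, 2:275–288, 1982.

[6] J. L. Gastwirth and H. Rubin. The behavior of robust estimators on dependent data. *Annals of Statistics*, 3:1070–1100, 1975.

[7] J. T. Kwok and I. W. Tsang. Linear dependency between ε and the input noise in ε-support vector regression. *IEEE Transactions on Neural Networks*, 14:544–553, 2003.

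[8] M. Ould Haye. Asymptotic behavior of the empirical process for Gaussian data presenting seasonal long-memory. *ESAIM: Probability and Statistics*, 6:293–309, 2002.

[9] D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199, 1991.

[10] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *FOCS*, 2018. arXiv:1808.06717.

[11] I. Schur. Einige Sätze über Primzahlen mit Anwendungen auf Irreduzibilitätsfragen, II. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, pages 370–391, 1929.

[12] H. Sifaou, A. Kammoun, and M.-S. Alouini. A precise performance analysis of support vector regression. In *ICML*, 2021. arXiv:2105.10373.

[13] A. J. Smola, N. Murata, B. Schölkopf, and K.-R. Müller. Asymptotically optimal choice of ε-loss for support vector machines. In *ICANN'98*, 1998.

[14] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.
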